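# Reweighting Is Minimax Optimal for Conditional Risk, for Every Class of Margin Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting each sample by its margin improves the risk of empirical risk minimization (ERM) on large-margin regions. The margin is unknown, however, and the existing guarantee requires estimating it as accurately as the target risk. We determine what an unknown margin costs in binary classification. For every class of margin functions and every risk defined through the margin, the minimax sample complexity over classifier classes of VC dimension $d$ equals one geometric quantity, the *reweighting number*, up to logarithmic factors and a constant factor in accuracy. Two-step weighted ERM attains this bound, using weights that need not approximate the margin. We also show that, for a known feature distribution, any learner can be converted into weighted ERM with a factor $\tilde O(d)$ more samples. The lower bound rests on a dimension-free inequality for the overlap of two nonnegative random functions.

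## 1 Introduction

Let $f^*$ be the Bayes classifier, assumed to lie in a class $\mathcal F$ of VC dimension $d$, and let $\omega^*(x)=|2\mathbb P(y=1\mid x)-1|$ be the margin. Zhang et al. [19] study the weighted ERM estimator
$$\hat f\in\arg\min_{f\in\mathcal F}\sum_t \hat w_t\,\mathbb 1\{f(x_t)\ne y_t\},\tag{1}$$
with $\hat w_t=\hat\omega(x_t)$ learned on a separate sample. They show that if $\mathbb E(\hat\omega-\omega^*)^2\le\varepsilon$, then $\tilde O(d/\varepsilon)$ further samples give
$$\mathbb E\big[\omega^*(x)^2\,\mathbb 1\{\hat f(x)\ne f^*(x)\}\big]\lesssim\varepsilon.\tag{2}$$
This controls the conditional excess risk on every region $\{\omega^*\ge c\}$. The general guarantee for standard ERM needs order $d/\varepsilon^2$ samples to reach (2).

The hypothesis on $\hat\omega$ is strong. The noise level can be far more complicated than the decision boundary, and estimating it can cost more than running standard ERM. The minimax lower bound in [19] does not address this cost, because it already holds when the margin is known.

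Suppose, then, that we only know that $\omega^*$ lies in some class $\mathcal W$. How many samples does a conditional risk guarantee require, and is reweighting still the right method? We answer both questions for arbitrary $\mathcal W$.

The key quantity is the *gain* of a weight $w$ on the region where a competitor $f$ disagrees with $f^*$:
$$\mathbb E\big[(2w\omega^*-w^2)\,\mathbb 1\{f\neq f^*\}\big].$$
If $h$ is the weighted excess loss of $f$, the gain equals $2\mathbb Eh-\mathbb Eh^2$. It is therefore the slack in a Bernstein condition of the kind used in [19]. It is also the amount by which $w$ beats the zero function as a least squares approximation of $\omega^*$ on that region. A gain of order $d/n$, up to logarithms, suffices to reject $f$, even if $w$ explains almost none of $\omega^*$.

**Contribution.**

- We give a rule for learning weights that satisfies an oracle inequality with no assumption on the margin (Theorem 4.1).
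- For every $\mathcal W$, we characterize the minimax sample complexity and show that weighted ERM attains it. This holds distribution-free (Theorem 4.2). It also holds for each nonatomic feature distribution when $\mathcal W$ only supplies lower bounds on the margin (Theorem 4.3).
- We convert an arbitrary learner into a weighting scheme (Theorem 4.4).
- We bound the reweighting number in three examples, summarized in Table 1.

| Margin class $\mathcal W$ | ERM | Estimate $\omega^*$, then reweight [19] | This work |
|---|---|---|---|
| Arbitrary | $d/\varepsilon^2$ | no bound | $N_d$, optimal |
| Pseudo-dimension $k$ | $d/\varepsilon^2$ | $(d+k)/\varepsilon$ | $\min\{(d+k)/\varepsilon,\ d/\varepsilon^2\}$, optimal for some such $\mathcal W$ |
| $s$-Hölder on $[0,1]^p$, $s\le1$ | $d/\varepsilon^2$ | $d/\varepsilon+\varepsilon^{-\frac{2s+p}{2s}}$ | $d/\varepsilon+(d/\varepsilon^2)^{\frac{2s+p}{4s+p}}$, optimal |
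| Convex level sets (halfspaces, uniform features, fixed $p$) | $1/\varepsilon^2$ | pseudo-dimension is infinite | $1/\varepsilon$ |

*Table 1: Sample sizes sufficient for (2), up to logarithmic factors. The Hölder entry for [19] uses the regression rate of [14].*

## 2 Related Work

**Fast rates and estimated weights.** Fast rates for ERM under a uniform margin are classical [13]. Bousquet and Zhivotovskiy [4] obtain fast rates without a margin condition by allowing abstention. Estimated weights are commonly treated as a nuisance parameter whose estimation error enters the risk bound [6, 17, 19]. Our upper bounds can hold when that error does not tend to zero.

**Specialists and multi-group learning.** Our weights use the specialist update of Freund, Schapire, Singer and Warmuth [8], which was applied to group-wise guarantees in [3, 16]. Sun, Chzhen, Ganassali and Stoltz [20] prove fast rates on groups satisfying a Massart condition. Their bounds pay the logarithm of the number of groups, or its VC analogue, and their lower bounds use specially constructed families. We determine the price for each family. Wu, Grama and Szpankowski [18] reduce noisy online classification to pairwise tests at a cost of $\log|\mathcal F|$. The factor $d$ in Theorems 4.3(b) and 4.4 has the same origin.

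**Detection of structured signals.** Bounding a likelihood ratio through the overlap of two independent signals is a standard method [1, 2]. The overlap is usually analyzed for a particular family, such as the copies of a planted graph [5]. Lemma 3 bounds it for arbitrary nonnegative signals. The form of our result, a first-moment quantity that is tight up to a logarithm by way of a dual measure, is inspired by fractional expectation thresholds [7, 15]. We do not use those theorems.

## 3 A Road Map

**Notation.** The feature space $\mathcal X$ is standard Borel, and $\mathcal U$ is the set of measurable maps $\mathcal X\to[0,1]$. A *prior* is a finitely supported probability measure on $\mathcal U$. We write $P|_D$ for the unnormalized restriction of $P$ to $D$. The constants $C$ and $c_0$, and those in $\lesssim$, are universal unless indicated. Throughout, $d\geq1$, $\varepsilon,\delta\in(0,1/4]$ and
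$$\Lambda\triangleq d\log(n/\varepsilon)+\log(1/\delta).$$
We make the customary measurability assumptions on suprema and selections. Learners may be improper and randomized.

**Problem setup.** A data generating process (DGP) is a triple $(P,f^*,\omega^*)$ with $\omega^*\in\mathcal U$. It produces i.i.d. samples with $x\sim P$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=f^*(x)\omega^*(x)$. We always assume $f^*\in\mathcal F$, where $\mathcal F$ has VC dimension at most $d$.

Fix any nonempty $\mathcal W\subseteq\mathcal U$ and any measurable $\varphi:[0,1]\to[0,1]$, and set
$$R_\omega(f)\triangleq\mathbb E\big[\varphi(\omega(x))\,\mathbb 1\{f(x)\ne f^*(x)\}\big].$$
For $\varphi(t)=t^2$, the risk $R_{\omega^*}$ is the one in (2). For $\varphi(t)=t\,\mathbb 1\{t\ge c\}$, it is $P(\omega^*\ge c)$ times the conditional excess risk on $\{\omega^*\geq c\}$.

For a measure $\nu$ of mass at most one, define the gain
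$$G_\nu(w,\omega)\triangleq\int(2w\omega-w^2)\,d\nu=\int\omega^2d\nu-\int(\omega-w)^2d\nu .$$
The first integrand lies in $[-1,1]$ and is nondecreasing in $\omega$.

**Definition 1 (Reweighting number).** $N_d(\nu)$ is the infimum of all $N\ge1$ for which some prior $\mu$ satisfies
$$\sum_w\mu(w)\,e^{N G_\nu(w,\omega)}\ge e^d\qquad\text{for every }\omega\in\mathcal W\text{ with }\int\varphi(\omega)\,d\nu>\varepsilon.\tag{3}$$
Further,
$$N_d\triangleq\sup_{\nu\text{ finitely supported}}N_d(\nu),\qquad N_d(P)\triangleq\sup_{D}N_d(P|_D),\qquad N_d(\mathcal F,P)\triangleq\sup_{f,g\in\mathcal F}N_d(P|_{\{f\ne g\}}).$$

The dependence on $\mathcal W,\varphi,\varepsilon$ is suppressed. By Jensen's inequality, (3) implies
$$\sum_w\mu(w)e^{\lambda NG_\nu(w,\omega)}\ge e^{\lambda d}\qquad(\lambda\ge1).\tag{4}$$
Thus (3) persists as $N$ grows, and $N_d(\nu)\le d\,N_1(\nu)$.

**Definition 2 (Weighted ERM with prior $\mu$).** Let $\mathcal F_n$ be the set of restrictions of $\mathcal F$ to $x_1,\dots,x_n$, and let $K=|\mathcal F_n|$. Assign each index to $S_1$ or $S_2$ by an independent fair coin.

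A *specialist* is a triple $(g,f,w)\in\mathcal F_n^2\times\operatorname{supp}\mu$, with initial mass $\mu(w)/K^2$. It is awake at time $t$ if $g(x_t)\ne f(x_t)$, and it then predicts $v=g(x_t)w(x_t)/4$. For $t=1,\dots,n$:

1. Let $h_t$ be the mass-weighted average prediction of the awake specialists, or $0$ if none is awake.
2. If $t\in S_1$, multiply the mass of each awake specialist by $(1+vy_t)/(1+h_ty_t)$.
3. If $t\in S_2$, set $\hat w_t=|h_t|$.

The output $\hat f$ is any minimizer of (1), with the sum taken over $S_2$.

As in the two-step scheme of [19], the weights do not use the labels to which they are applied. The argument has three parts.

- The estimator rejects every $f$ on whose disagreement region $\mu$ offers enough gain. So (3) gives an upper bound.
- If no prior satisfies (3), duality gives a distribution over margins against which every fixed weight has little gain.
- Because margins are nonnegative, that distribution defeats every learner, at the loss of a logarithm.

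## 4 Main Results

### 4.1 Risk bounds without a model for the margin

**Theorem 4.1 (Oracle inequality).** *Let $n\ge2$ and let $\mu$ be a prior independent of the sample. Let $\hat f$ be as in Definition 2 and put $\hat\nu=P|_{\{\hat f\ne f^*\}}$. Under every DGP, with probability at least $1-\delta$,*
$$\log\sum_w\mu(w)\exp\Big(\frac n{16}G_{\hat\nu}(w,\omega^*)\Big)\le C\Big(d\log n+\log\frac1\delta\Big).\tag{5}$$
*In particular,*
$$\int\omega^{*2}\,d\hat\nu\le\min_{w}\Big\{\int(\omega^*-w)^2\,d\hat\nu+C\,\frac{d\log n+\log\frac1\delta+\log\frac1{\mu(w)}}n\Big\}.$$

**Remark 1.** A point mass at $\hat\omega$ recovers (2). Here the approximation error has leading constant one and is measured only where $\hat f$ errs. These two features make inaccurate weights useful.

### 4.2 Optimality for every margin class

To exclude degenerate cases, such as margins supported on fewer than $d$ points, the next theorem lets classifiers use one additional discrete feature. Members of $\mathcal W$ ignore this feature. If $N=\infty$, we read $N/\log(N/\varepsilon)$ as $\infty$.

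**Theorem 4.2 (Distribution-free sample complexity).** *For every $\mathcal W$, $\varphi$, $d$ and $\varepsilon$:*

*(a) For every $\mathcal F$, there is a choice of prior, computed from $x_1,\dots,x_n$ without knowledge of $P$, with the following property. If $n\ge CN_d\Lambda/d$, then under every DGP with $\omega^*\in\mathcal W$, weighted ERM has $R_{\omega^*}(\hat f)\le3\varepsilon$ with probability at least $1-\delta$.*

*(b) There is a class $\mathcal F$ of VC dimension $d$ on $\mathcal X\times\{0,\dots,d\}$ with the following property. If $n\le c_0N_d/\log(N_d/\varepsilon)$, then every learner has $R_{\omega^*}(\hat f)>\varepsilon/4$ with probability greater than $1/8$ under some DGP with $\omega^*\in\mathcal W$.*

Let $n^*(\varepsilon)$ be the minimax sample complexity at confidence $7/8$, in the worst case over $P$ and over classes of VC dimension $d$. The theorem gives
$$n^*(3\varepsilon)\lesssim N_d\log(N_d/\varepsilon),\qquad n^*(\varepsilon/4)\gtrsim \frac{N_d}{\log(N_d/\varepsilon)}.$$

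We next fix $P$ and drop the assumption $\omega^*\in\mathcal W$. The learner must control $R_\omega$ for every $\omega\in\mathcal W$ that lies below the true margin. For example, take $\mathcal W=\{c\mathbb 1_B:B\in\mathcal B\}$ and $\varphi(t)=\mathbb 1\{t\geq c\}$. The task is then to have small error on each region in $\mathcal B$ where the margin happens to be at least $c$.

**Theorem 4.3 (Fixed feature distribution, misspecified margin).** *Fix $P$, $\mathcal W$, $\varphi$ and $\varepsilon$.*

*(a) If $n\ge CN_d(\mathcal F,P)\Lambda/d$, there is a prior such that, for every $f^*\in\mathcal F$ and $\omega^*\in\mathcal U$, weighted ERM satisfies*
$$\sup\{R_\omega(\hat f):\omega\in\mathcal W,\ \omega\le\omega^*\}\le2\varepsilon$$
*with probability at least $1-\delta$.*

*(b) Let $\mathcal F$ be any class, let $N=N_1(\mathcal F,P)$, and let $n\le c_0N/\log(N/\varepsilon)$. For every learner there are $f^*\in\mathcal F$, $\omega\in\mathcal W$ and $\omega^*\ge\omega$ such that $R_\omega(\hat f)>\varepsilon/4$ with probability greater than $1/8$.*

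*(c) If $P$ is nonatomic, then (b) holds with $N=N_d(P)$ for some class of VC dimension $d$ on $\mathcal X$.*

Since $N_d(\mathcal F,P)\le N_d(P)$, parts (a) and (c) match up to logarithms. Since $N_d(\mathcal F,P)\le dN_1(\mathcal F,P)$, parts (a) and (b) match up to $\tilde O(d)$ for each individual class.

### 4.3 General case

One case remains, in which $P$ is fixed and $\omega^*$ lies exactly in $\mathcal W$. Labels outside a disagreement region may then reveal the margin inside it. Reweighting still attains the optimal rate for fixed $d$, because it can imitate any learner.

**Theorem 4.4 (Every learner yields a weighting scheme).** *Fix $\mathcal F$, $P$ and a learner $\mathcal A$ that uses $m$ samples. Call $\omega^*$ solved if, for every $f^*\in\mathcal F$, the learner achieves $R_{\omega^*}\le\varepsilon$ with probability at least $7/8$.*

*Let $n\ge Cm\Lambda$. From $\mathcal A$, $\mathcal F$, $P$ and half of the sample, one can construct a prior with the following property. For every solved $\omega^*$ and every $f^*\in\mathcal F$, weighted ERM on the other half has $R_{\omega^*}(\hat f)\le42\varepsilon$ with probability at least $1-\delta$.*

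## 5 Examples

In this section $\varphi(t)=t^2$.

**Proposition 1.**

*(i) If $\mathcal W$ has pseudo-dimension at most $k\geq1$, then $N_d\lesssim\min\{(d+k\log\frac1\varepsilon)/\varepsilon,\ d/\varepsilon^2\}$. For some such class, $N_d\gtrsim\min\{(d+k)/\varepsilon,\ d/\varepsilon^2\}$.*

*(ii) Let $0<s\le1$, and let $\mathcal W$ consist of all $\omega:[0,1]^p\to[0,1]$ with $|\omega(x)-\omega(x')|\le\|x-x'\|_\infty^s$. Put $\Gamma=(d/\varepsilon^2)^{(2s+p)/(4s+p)}$. Then*
$$d/\varepsilon+\Gamma\ \lesssim_p\ N_d\ \lesssim_p\ d/\varepsilon+\Gamma\sqrt{\log(d/\varepsilon)}.$$

*(iii) Let $P$ be uniform on $[0,1]^p$ and let $\mathcal F$ be the halfspaces. Let $\mathcal W$ consist of all $\omega$ whose superlevel sets are unions of two convex sets. Then $N_{p+1}(\mathcal F,P)\lesssim_p\varepsilon^{-1}\log^2(1/\varepsilon)$.*

Part (i) shows that the cost of learning the weight in [19] is unavoidable in the worst case, until standard ERM takes over. Letting $k\to\infty$ shows that without information about the margin, no learner improves on $d/\varepsilon^2$ by more than a logarithm.

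In part (ii), the minimax risk is $d/n+\sqrt{d/n}\;n^{-s/(2s+p)}$ up to logarithms. This beats $\sqrt{d/n}$ for every smoothness and dimension. The guarantee obtained by first estimating the margin is worse than that of ERM whenever $s<p/2$.

In part (iii), the class has infinite pseudo-dimension for $p\ge2$. The rate is nevertheless that of a known margin, up to logarithms.

## 6 Discussion, Limitation, and Future Work

The cost of an unknown margin is governed by how cheaply one can specify a weight with enough gain. This can be much smaller than the cost of estimating the margin, and weighted ERM attains it.

The characterization leaves logarithmic factors in the sample size and a constant factor in the accuracy. For an individual class $\mathcal F$, it also leaves a factor $d$. The results are statistical: the procedure enumerates $\mathcal F_n$, and an optimal prior may be hard to compute. We retain the assumption $f^*\in\mathcal F$, and we do not treat the regression setting of [19].

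## Appendix A: Proofs and Discussions

We use two standard facts about a class $\mathcal H$ of $[0,1]$-valued functions of pseudo-dimension at most $k\ge1$.

- **(F1)** [10] For every $P$ and $r\le1/2$, the class has an $r$-net in $L_1(P)$ of log-cardinality at most $Ck\log(1/r)$.
- **(F2)** [9, 12] Let $n\geq2$ and let $P_n$ be the empirical measure. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy $Ph\le2P_nh+C(k\log n+\log\frac1\delta)/n$, and the same inequality with $P$ and $P_n$ exchanged.

Sauer's lemma gives $\log K\lesssim d\log n$. Lemmas 1–3 are proved in Appendix B.

### A.1 Proof of Theorem 4.1

**Step 1: fixed design.** Condition on $x_1,\dots,x_n$. In this step $\mu$ may depend on them. Put $Z_w=w\omega^*/8-w^2/24$. We show that with probability at least $1-\delta$,
$$\log\sum_w\mu(w)\exp\Big(\sum_{t:\hat f(x_t)\ne f^*(x_t)}Z_w(x_t)\Big)\le7\log\frac{2K}\delta.\tag{6}$$

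Fix $f\in\mathcal F_n$ and let $I=\{t:f(x_t)\ne f^*(x_t)\}$. The signs $u_t=y_tf^*(x_t)$ are independent, with means $\omega_t=\omega^*(x_t)$. Define
$$U_w=\prod_{t\in I\cap S_1}\Big(1+\frac{w(x_t)u_t}4\Big),\qquad H=\sum_{t\in I\cap S_1}\log(1+h_ty_t),\qquad B=\sum_{t\in I\cap S_2}|h_t|u_t .$$
Note that $B$ is the weighted empirical loss of $f$ minus that of $f^*$.

The update preserves the total mass of the specialists, and $(f^*,f,w)$ ends with mass $\mu(w)U_we^{-H}/K^2$. Hence
$$\log\sum_w\mu(w)U_w\le H+2\log K.\tag{7}$$

For $|z|\le1/4$ we have $(1+z)^{-1}\le1-z+\frac43z^2$. Averaging over coins and labels gives
$$\mathbb E[1/U_w]\le\prod_{t\in I}(1-Z_w(x_t))\le\exp\Big(-\sum_{t\in I}Z_w(x_t)\Big).$$
By Lemma 1, with probability at least $1-\delta/(2K)$,
$$\log\sum_w\mu(w)\exp\Big(\sum_{t\in I}Z_w(x_t)\Big)\le\log\sum_w\mu(w)U_w+\log\frac{2K}\delta.\tag{8}$$

For $|z|\le1/4$ we also have $(1+z)^{1/4}\le1+z/4-z^2/16$ and $e^{-z/4}\le1-z/4+z^2/16$. The value $h_t\in[-1/4,1/4]$ is determined by earlier coins and labels. Given these, the factor that $t\in I$ contributes to $e^{(H-B)/4}$ has mean at most
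$$\frac12\Big(1+\frac{|h_t|\omega_t}4-\frac{h_t^2}{16}\Big)+\frac12\Big(1-\frac{|h_t|\omega_t}4+\frac{h_t^2}{16}\Big)=1 .$$
By Markov's inequality, $H\le B+4\log(2K/\delta)$ with probability at least $1-\delta/(2K)$.

Combine this with (7) and (8), and take a union bound over $f$. Since $B\le0$ for $f=\hat f$, we obtain (6).

**Step 2: passing to $P$.** Let $\mathcal F_0$ be a $(1/n)$-net of $\mathcal F$ for the distance $P(f\ne g)$. Fix $f_0\in\mathcal F_0$ and put $D=\{f_0\ne f^*\}$. Since $|Z_w|\le w/8$ and $\frac1{24}+\frac1{64}\le\frac1{16}$,
$$\mathbb E e^{-Z_w\mathbb 1_D}\le1-\int_D(Z_w-Z_w^2)\,dP\le\exp\big(-G_{P|_D}(w,\omega^*)/16\big).$$
By Lemma 1 and a union bound, with probability at least $1-\delta$, every $f_0\in\mathcal F_0$ satisfies
$$\log\sum_w\mu(w)e^{nG_{P|_D}(w,\omega^*)/16}\le\log\sum_w\mu(w)\exp\Big(\sum_{t:x_t\in D}Z_w(x_t)\Big)+\log\frac{|\mathcal F_0|}\delta .$$

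Take $f_0$ nearest to $\hat f$, and replace $D$ by $\{\hat f\ne f^*\}$. The left side changes by at most $1/16$. The sets $\{f\ne g\}$ have VC dimension $O(d)$. So by (F2), with probability at least $1-\delta$, the right side changes by $O(d\log n+\log\frac1\delta)$.

Now (6) and (F1) give (5), after replacing $\delta$ by $\delta/3$. Keeping a single term of the sum gives the second claim. ∎

### A.2 Proof of Theorems 4.2(a) and 4.3(a)

**Theorem 4.2(a).** For $g,f\in\mathcal F_n$, let
$$\nu_{g,f}=\frac1n\sum_{t:g(x_t)\ne f(x_t)}\delta_{x_t},$$
discarding the additional feature if there is one. Choose a prior satisfying (3) for $\nu_{g,f}$ with $N=2N_d$. Let $\mu$ be the average of these $K^2$ priors.

Suppose $\int\varphi(\omega^*)\,d\nu_{f^*,\hat f}>\varepsilon$. Since $Z_w\ge(2w\omega^*-w^2)/16$, inequality (4) shows that the left side of (6) is at least $nd/(32N_d)-2\log K$. For large $C$, this contradicts (6) at level $\delta/2$. So the empirical version of $R_{\omega^*}(\hat f)$ is at most $\varepsilon$ with probability at least $1-\delta/2$.

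Let $a=\sup_{\omega\in\mathcal W,\,x}\varphi(\omega(x))$. If $a\le\varepsilon$, there is nothing to prove. Otherwise take $\omega,x$ with $\varphi(\omega(x))>\varepsilon$, and let $\nu=q\delta_x$ with $q$ slightly larger than $\varepsilon/\varphi(\omega(x))$. As $G_\nu\le q$, condition (3) forces $Nq\ge d$. Therefore
$$N_d\ge ad/\varepsilon.\tag{9}$$
The functions $a^{-1}\varphi(\omega^*)\mathbb 1\{f\ne f^*\}$, for $f\in\mathcal F$, have pseudo-dimension at most $d$. By (F2) at level $\delta/2$ and by (9),
$$R_{\omega^*}(\hat f)\le2\varepsilon+O(a\Lambda/n)\le3\varepsilon.\qquad∎$$

**Theorem 4.3(a).** Let $\mathcal F_0$ be an $r$-net with $r=\min\{\varepsilon/2,1/n\}$, and write $N=N_d(\mathcal F,P)$. For each $g,f\in\mathcal F_0$, choose a prior satisfying (3) for $P|_{\{g\ne f\}}$ at $2N$. Let $\mu$ be their average.

Suppose $R_\omega(\hat f)>2\varepsilon$ for some $\omega\in\mathcal W$ with $\omega\le\omega^*$. Take $g,f\in\mathcal F_0$ within $r$ of $f^*,\hat f$ respectively. The sets $\{g\ne f\}$ and $\{f^*\ne\hat f\}$ differ by mass at most $2r$, so $\int_{\{g\ne f\}}\varphi(\omega)\,dP>\varepsilon$.

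By (4) and monotonicity of the gain in $\omega$, the left side of (5) is at least $nd/(32N)-2\log|\mathcal F_0|-1$. For large $C$, this contradicts (5). ∎

### A.3 Proof of Theorems 4.2(b), 4.3(b) and 4.3(c)

The three bounds share one argument. In Theorem 4.3(b), take $d=1$ throughout. After decreasing $c_0$, it suffices to fix an admissible $\nu$ and a number $N$ with $3\le N<N_d(\nu)$, and to prove failure for $n\le c_0N/\log(N/\varepsilon)$.

Lemma 2 gives a prior $\pi$ on $\{\omega\in\mathcal W:\int\varphi(\omega)d\nu>\varepsilon\}$ with
$$\sup_{w\in\mathcal U}\mathbb E_\pi e^{NG_\nu(w,\omega)}\le2e^d.\tag{10}$$

**Construction for Theorem 4.3.** Here $\nu=P|_D$. For each $\omega\in\operatorname{supp}\pi$, choose a simple function $0\le\psi_\omega\le\varphi(\omega)\mathbb 1_D$ with $\int\psi_\omega\,dP=\varepsilon$. Partition $D$ into finitely many cells $A$ on which all the $\psi_\omega$ are constant.

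Split each cell into $d$ parts of equal mass. This is possible if $P$ is nonatomic or $d=1$. Let $D_k$ be the union of the $k$th parts.

For $J\in\{\pm1\}^d$, let $f_J=J_k\sigma$ on $D_k$ and $f_J=\sigma$ outside $D$.

- In part (b), $D=\{f\ne g\}$ and $\sigma=f$, so the two classifiers are $f$ and $g$.
- In part (c), $\sigma\equiv1$ and $\mathcal F=\{f_J\}$.

The true margin is $\omega$ on $D$ and the constant $\omega_0=1$ outside $D$. In particular, it is at least $\omega$.

**Construction for Theorem 4.2(b).** Here $\nu$ is finitely supported. Pick $x_0\in\mathcal X$ and set
$$P=\nu\otimes\mathrm{Unif}\{1,\dots,d\}+(1-\nu(\mathcal X))\,\delta_{(x_0,0)}.$$
Let $D_k=\mathcal X\times\{k\}$, $D=D_1\cup\dots\cup D_d$, $\sigma\equiv1$ and $\mathcal F=\{f_J\}$. The cells are $\{x\}\times\{1,\dots,d\}$ for $x\in\operatorname{supp}\nu$. Let $\psi_\omega$ be the multiple of $\varphi(\omega)\mathbb 1_D$ with integral $\varepsilon$.

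Condition $\pi$ on $\omega(x_0)$ lying in the most likely of $\lceil100N\rceil$ equal subintervals of $[0,1]$, and let $\omega_0$ be a point of that interval. This multiplies the bound (10) by at most $\lceil100N\rceil$.

We analyze the margin equal to $\omega$ on $D$ and $\omega_0$ outside $D$. Its sample law is within $n/(200N)\le0.005$ in total variation of the sample law with margin $\omega$.

**Information bound.** Let $\bar\psi=\mathbb E_\pi\psi_\omega$. Call a cell $A$ *good* if the value $\bar\psi(A)$ is at least $\varepsilon/10$. Then
$$\sum_{A\text{ good}}\bar\psi(A)P(A)\ge0.9\,\varepsilon.$$
For a good cell, define the tilted prior $\pi_A(\omega)=\pi(\omega)\psi_\omega(A)/\bar\psi(A)$. Since $\pi_A\le(10/\varepsilon)\pi$, it satisfies the hypothesis of Lemma 3 with
$$\gamma=d+\log\big(20\lceil100N\rceil/\varepsilon\big)\lesssim d\log(N/\varepsilon).$$

Draw $J$ uniformly and $\omega\sim\pi_A$ independently, and let $S$ be the resulting sample. Let $Q$ be the law of one observation with $x\sim P$, a fair label on $D$, and label mean $\sigma\omega_0$ outside $D$. Given $(J,\omega)$, one observation has density $1+yf_J(x)\omega(x)\mathbb 1_D(x)$ with respect to $Q$.

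For every $J$, with $\omega,\omega'$ independent draws from $\pi_A$, Lemma 3 yields
$$\mathrm{KL}(P_{S\mid J}\,\|\,Q^n)\le\log\big(1+\chi^2(P_{S\mid J}\,\|\,Q^n)\big)=\log\mathbb E\Big(1+\int\omega\omega'\,d\nu\Big)^n\le\frac{2\gamma n}N\le\frac d{50},$$
provided $c_0$ is small. The coordinates of $J$ are independent, so
$$\sum_k I(J_k;S)\le I(J;S)\le d/50.$$
By Pinsker's inequality, any guess of $J_k$ errs with probability at least $\frac12-\sqrt{I(J_k;S)/2}$. The average of these bounds over $k$ is at least $0.4$.

For $x\in A\cap D_k$, the value $\hat f(x)\sigma(x)$ is a guess of $J_k$. Hence, under $\pi_A$,
$$\mathbb E\,P\big(A\cap\{\hat f\ne f_J\}\big)\ge0.4\,P(A).$$

**Conclusion.** Now draw $\omega\sim\pi$, and put $V=\int\psi_\omega\mathbb 1\{\hat f\ne f_J\}\,dP$. Then $V\le\min\{\varepsilon,R_\omega(\hat f)\}$, and
$$\mathbb EV\ge\sum_{A\text{ good}}\bar\psi(A)\;\mathbb E_{\pi_A}P\big(A\cap\{\hat f\ne f_J\}\big)\ge0.36\,\varepsilon .$$
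It follows that $\mathbb P(V>\varepsilon/4)\ge0.11/0.75>0.146$. The same bound holds for some fixed $(J,\omega)$. Subtracting $0.005$ in the case of Theorem 4.2(b) still leaves more than $1/8$. ∎

### A.4 Proof of Theorem 4.4

**Construction.** Let $\mathcal F_0$ be an $r$-net with $r=\min\{\varepsilon,1/(100m)\}$. Divide the first half of the sample into $\lfloor n/(2m)\rfloor$ blocks of size $m$. For each block $S$, independently draw a random seed for $\mathcal A$ and $\lceil1/\varepsilon\rceil$ *anchor* points from $P$.

Consider $g,f\in\mathcal F_0$ for which $D=\{g\ne f\}$ has positive mass, and an anchor $a\in D$. Let $S^D$ be $S$ with its labels in $D$ reversed, and put
$$T=\tfrac12\,g(a)\big[\mathcal A(S)(a)-\mathcal A(S^D)(a)\big]\in[-1,1].$$

Condition on the seed, the anchor, and the positions and values of the observations outside $D$. List the remaining observations as $(x_t,y_t)$ for $t\le m'$. Let $T_t$ be the expectation of $T$ given the first $t$ of them, computed as if the others had features drawn from $P(\cdot\mid D)$ and fair labels.

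Then $T_{m'}=T$. Also $T_0=0$, because reversing the labels in $D$ negates $T$. Write
$$T_t=\alpha_t(x_t)+y_t\Delta_t(x_t).$$
The functions $\alpha_t,\Delta_t:D\to[-1,1]$ are determined before step $t$, and $\int\alpha_t\,dP(\cdot\mid D)=T_{t-1}$.

Add every $w_t=|\Delta_t|\mathbb 1_D/3$ to a list that initially contains $0$. Do this for all blocks, pairs and anchors, and let $\mu$ be uniform on the list. The logarithm of the list's length is $O(\Lambda)$.

**The list contains useful weights.** Let $\omega^*$ be solved, and fix $g\in\mathcal F_0$ within $r$ of $f^*$. Fix $f\in\mathcal F_0$ with $\int_D\varphi(\omega^*)\,dP>40\varepsilon$. Let $\rho$ be the probability measure proportional to $\varphi(\omega^*)\,P|_D$. For $a\in D$,
$$T=1-\mathbb 1\{\mathcal A(S)(a)\ne g(a)\}-\mathbb 1\{\mathcal A(S^D)(a)\ne f(a)\}.$$

If $S$ is drawn from $(P,g,\omega^*)$, then $S^D$ is drawn from $(P,f,\omega^*)$. Under this law,
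$$\int\mathbb ET\,d\rho(a)\ge1-2\Big(\frac18+\frac1{40}\Big)=0.7.$$
The anchors with $\mathbb ET\ge0.6$ therefore have $\rho$-mass at least $1/4$, and so $P$-mass at least $10\varepsilon$. Each block has such an anchor with probability at least $1/2$. Fix one. The true law of $S$ is within $mr\le0.01$ in total variation of the law just considered, so $\mathbb ET\ge1/2$ under the true law.

Let $\Phi(z)=z-z^2/4$. Under the true law, $\mathbb E\Phi(T)\ge1/4$. Expanding the square and applying Jensen's inequality to $\alpha_t$ gives
$$\mathbb E[\Phi(T_t)\mid\text{past}]-\Phi(T_{t-1})\le\int\Big(\frac32|\Delta_t|\omega^*-\frac14\Delta_t^2\Big)dP(\cdot\mid D)=\frac{9\,G_{P|_D}(w_t,\omega^*)}{4P(D)} .$$

Let $E$ be the event that some $w_t$ has gain at least $1/(18m)$. Stop the process just before the first such $t$, which is allowed because $w_t$ is predictable. Since $\mathbb Em'=mP(D)$, the stopped value of $\Phi$ has mean at most $1/8$. The range of $\Phi$ on $[-1,1]$ has length $2$, so
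$$\frac14\le\frac18+2\,\mathbb P(E).$$

Each block thus supplies a weight of gain at least $1/(18m)$ on $D$ with probability at least $1/32$. The blocks are independent. For large $C$, with probability at least $1-\delta/2$, the list contains such a weight for every $f$ as above.

**Conclusion.** By Theorem 4.1, with probability at least $1-\delta/2$, every listed weight has $G_{\hat\nu}(w,\omega^*)=O(\Lambda/n)$. If $R_{\omega^*}(\hat f)>42\varepsilon$, the net element $f$ nearest to $\hat f$ is as above. Some listed weight then has
$$G_{\hat\nu}(w,\omega^*)\ge\frac1{18m}-2r\ge\frac1{30m}.$$
For large $C$ this is a contradiction. ∎

### A.5 Proof of Proposition 1

**(i)** Suppose $\int\omega^2d\nu>\varepsilon$. The constant weight $w=\varepsilon$ has gain at least $\varepsilon^2$. The nearest element of an $(\varepsilon/2)$-net of $\mathcal W$ in $L_1(\nu)$ has gain at least $\varepsilon/2$. A point mass and a uniform prior on the net, with (F1), give the two upper bounds.

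For the lower bound, let $\mathcal X=\{0,1\}^{2^k}$, and let $\mathcal W$ consist of the $2^k$ coordinate maps $\omega_j$. Under $\nu$, let the coordinates be independent Bernoulli variables with mean $q=2\varepsilon$. Write $\omega_j=q+\sqrt{q(1-q)}\,e_j$, so that $1,e_1,e_2,\dots$ are orthonormal.

If $w$ has mean $a$ and coefficients $b_j$ along the $e_j$, Bessel's inequality gives
$$G_\nu(w,\omega_j)\le2aq-a^2+2\sqrt q\,|b_j|-\|b\|^2\le q^2+q\,\eta_j .$$
Here $\eta_j=b_j^2/\|b\|^2$, taken to be $0$ if $b=0$, so $\sum_j\eta_j\le1$. By convexity, $e^{Nq\eta_j}\le1+\eta_je^{Nq}$. For uniform $\pi$, therefore,
$$\mathbb E_\pi e^{NG_\nu(w,\omega)}\le e^{Nq^2}\big(1+2^{-k}e^{Nq}\big).$$
The right side is less than $e^d$ when $Nq^2\le d/2$ and $Nq\le k/8$. Apply Lemma 2(i) and (9).

**(ii)** Let $k=\lceil(d/\varepsilon^2)^{1/(4s+p)}\rceil$, $M=k^p$ and $b=k^{-s}$. Up to constants depending on $p$,
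$$\Gamma\asymp db^2/\varepsilon^2\asymp M/b^2\asymp\sqrt{dM}/\varepsilon .$$
Partition $[0,1]^p$ into $M$ cubes $Q$ of side $1/k$.

*Upper bound.* Fix $\nu$ and $N$. Put $\ell=\log(4kM)$ and $t_Q=b+\sqrt{2\ell/(N\nu(Q))}$, ignoring cubes of zero mass. We use the equal mixture of two priors.

- Under $\mu_1$, the values on the cubes are independent. Each is $0$ with probability $1-1/(2M)$, and otherwise is a uniformly chosen multiple of $b$ in $[0,1]$.
- The prior $\mu_2$ is a point mass at $w_0=\varepsilon\tau/(2V)$. Here $\tau=\min\{1,3t_Q\}$ on $Q$, and $V=\varepsilon+18(b^2+2\ell M/N)\ge\int\tau^2d\nu$.

Let $\int\omega^2d\nu>\varepsilon$. On each cube there is a multiple $a_Q\in[0,1]$ of $b$ with $a_Q\le\omega\le a_Q+2b$. Call $Q$ *heavy* if $a_Q\ge t_Q$.

On a heavy cube, $\omega\le3a_Q$ and $Na_Q^2\nu(Q)\ge2\ell$. If the heavy cubes carry at least half of $\int\omega^2d\nu$, then
$$\log\sum_w\mu_1(w)e^{NG_\nu(w,\omega)}\ge-1+\sum_{Q\text{ heavy}}\big(Na_Q^2\nu(Q)-\ell\big)\ge\frac{N\varepsilon}{36}-1 .$$

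On the other cubes, $\omega\le\tau$. If they carry at least half, then $\int\tau\omega\,d\nu\ge\varepsilon/2$, and so $G_\nu(w_0,\omega)\ge\varepsilon^2/(4V)$.

In both cases (3) holds once $N\ge C\big(d/\varepsilon+db^2/\varepsilon^2+\sqrt{d\ell M}/\varepsilon\big)$.

*Lower bound.* By (9), we may assume that $\Gamma$ exceeds $d/\varepsilon$ by a large constant factor. Then $q=2\varepsilon/b^2$ satisfies $q\le1$ and $qM\ge40$.

Let $\nu$ be uniform on the cube centers. Every $\{0,b\}$-valued function on the centers extends to a member of $\mathcal W$. Draw these values independently, each equal to $b$ with probability $q$. By Chebyshev's inequality, $\int\omega^2d\nu>\varepsilon$ with probability at least $0.9$.

For $N\le M/b^2$, Hoeffding's lemma gives
$$\mathbb Ee^{NG_\nu(w,\omega)}\le\exp\Big(N\int(2qbw-w^2/2)\,d\nu\Big)\le e^{2Nq^2b^2}=e^{8N\varepsilon^2/b^2}.$$
If also $N\le db^2/(16\varepsilon^2)$, then conditioning on $\int\omega^2d\nu>\varepsilon$ leaves a bound of $e^{d/2}/0.9<e^d$. Lemma 2(i) gives $N_d\gtrsim_p\Gamma$.

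**(iii)** The disagreement region $D$ of two halfspaces is a union of two convex sets. Summing over the $O(\log\frac1\varepsilon)$ values $t=2^{-j}\in[\sqrt{\varepsilon/8},1]$, we have
$$\omega^2\le\varepsilon/2+4\sum_tt^2\,\mathbb 1\{\omega\ge t\}.$$
So if $\int_D\omega^2dP>\varepsilon$, there are such a $t$ and a convex set $B\subseteq D\cap\{\omega\ge t\}$ with $t^2P(B)\gtrsim\varepsilon/\log\frac1\varepsilon$.

Let $T$ be a simplex of maximal volume in the closure of $B$. Then $B$ lies in a translate of $-pT$, so $P(T)\ge p^{-p}P(B)$. The weight $t\mathbb 1_T$ therefore has gain at least $\beta=c_p\,\varepsilon/\log\frac1\varepsilon$, for some $c_p>0$.

Simplices have VC dimension $O_p(1)$. By (F1), they have a $(\beta/2)$-net of log-cardinality $O_p(\log\frac1\varepsilon)$. Replacing $T$ by the nearest net element $T'$ leaves gain at least $\beta/2$. The uniform prior on all the weights $t\mathbb 1_{T'}$ proves the claim. ∎

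## Appendix B: Technical Lemmas

**Lemma 1 (Lower tail of a mixture).** *Let $\mu$ be a prior, and let $U_w$ be positive random variables with $\mathbb E[1/U_w]\le e^{-b_w}$. Then $\sum_w\mu(w)U_w\ge\delta\sum_w\mu(w)e^{b_w}$ with probability at least $1-\delta$.*

*Proof.* Let $\rho(w)\propto\mu(w)e^{b_w}$. By convexity,
$$\frac{\sum_w\mu(w)e^{b_w}}{\sum_w\mu(w)U_w}=\frac1{\sum_w\rho(w)U_we^{-b_w}}\le\sum_w\rho(w)\frac{e^{b_w}}{U_w}.$$
The right side has mean at most one. Apply Markov's inequality. ∎

**Lemma 2 (Duality).** *Let $N\ge1$ and $\Omega=\{\omega\in\mathcal W:\int\varphi(\omega)d\nu>\varepsilon\}$. For a prior $\pi$ on $\Omega$, put $\kappa(\pi)=\sup_{w\in\mathcal U}\mathbb E_\pi e^{NG_\nu(w,\omega)}$.*

*(i) If some $\pi$ has $\kappa(\pi)<e^d$, then $N_d(\nu)\ge N$.*

*(ii) If $N<N_d(\nu)$, then some $\pi$ has $\kappa(\pi)\le2e^d$.*

*Proof.* (i) Averaging (3) over $\pi$ shows that no prior satisfies it at $N$. By (4), none satisfies it at a smaller value.

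(ii) The hypothesis implies that $\Omega$ is nonempty. View $\mathcal U$ as a subset of the separable space $L_2(\nu)$. It is compact and metrizable in the weak topology, so its Borel probability measures form a compact convex set.

The kernel $e^{NG_\nu(w,\omega)}$ is bounded and weakly upper semicontinuous in $w$. Its integral against $\mu\otimes\pi$ is therefore upper semicontinuous in $\mu$, and it is affine in each argument. Kneser's minimax theorem [11] states that the supremum and infimum of such a function may be exchanged when both domains are convex and the domain of $\mu$ is compact. Hence
$$\inf_\pi\kappa(\pi)=\sup_{\mu\text{ Borel}}\ \inf_{\omega\in\Omega}\int e^{NG_\nu(w,\omega)}\,d\mu(w).$$

The kernel is Lipschitz in $w$ for the $L_2(\nu)$ norm, uniformly in $\omega$. By separability, the weak and norm Borel sets coincide, and restricting to finitely supported $\mu$ does not change the supremum. That supremum is at most $e^d$, because no prior satisfies (3). ∎

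The last lemma turns a bound on all linear statistics into a bound on the full likelihood ratio.

**Lemma 3 (Overlap inequality).** *Let $\nu$ have mass at most one, and let $N\ge3$ and $\gamma\ge1$. Suppose a prior $\pi$ satisfies $\mathbb E_\pi e^{NG_\nu(w,\omega)}\le e^\gamma$ for all $w\in\mathcal U$. Then, for independent $\omega,\omega'\sim\pi$ and $0\le n\le N/\log N$,*
$$\mathbb E\exp\Big(n\int\omega\omega'\,d\nu\Big)\le e^{2\gamma n/N}.$$

*Proof.* Let $\rho\ll\pi$ have mean function $m_\rho\in\mathcal U$. The entropy inequality $\mathbb E_\rho X\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^X$, applied to $X=NG_\nu(m_\rho,\omega)$, gives
$$N\int m_\rho^2\,d\nu\le\gamma+\mathrm{KL}(\rho\,\|\,\pi).\tag{11}$$

Put $Z_0=M_0=1$ and
$$Z_k(x_1,\dots,x_k)=\mathbb E_\pi\prod_{j\le k}\omega(x_j),\qquad M_k=\mathbb E\Big(\int\omega\omega'\,d\nu\Big)^k=\int Z_k^2\,d\nu^k .$$
Fix $x_1,\dots,x_k$ with $Z_k>0$. Because $0\le\omega\le1$, the formula
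$$\rho(\omega)=\pi(\omega)\prod_{j\le k}\omega(x_j)\Big/Z_k$$
defines a probability measure with $\mathrm{KL}(\rho\|\pi)\le\log(1/Z_k)$. Moreover $Z_{k+1}(x_1,\dots,x_k,x)=Z_k\,m_\rho(x)$. If $Z_k=0$, then $Z_{k+1}=0$. So (11) gives
$$NM_{k+1}\le\int Z_k^2\Big(\gamma+\frac12\log\frac1{Z_k^2}\Big)d\nu^k .$$

Use $u\log(1/u)\le u\log(1/a)+a-u$ with $u=Z_k^2$ and $a=N^{-k}$. Writing $L=\frac12\log N$, we obtain
$$NM_{k+1}\le\Big(\gamma-\frac12+kL\Big)M_k+\frac12N^{-k}.$$

Let $a_k=N^{-k}\prod_{j=0}^{k-1}(\gamma+jL)$. Since $\gamma\ge1$, we have $a_k\ge N^{-k}$, and induction gives $M_k\le a_k$ for all $k$. Finally $nL/N\le1/2$, so the binomial series gives
$$\sum_{k\ge0}\frac{n^kM_k}{k!}\le\sum_{k\ge0}\frac{n^ka_k}{k!}=\Big(1-\frac{nL}N\Big)^{-\gamma/L}\le e^{2\gamma n/N}.\qquad∎$$
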